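# The Optimal Data-Dependent Window Width for Local Likelihood Estimation on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel-weighted maximum likelihood estimator of a $d$-parameter distribution that varies over an $\ell$-dimensional submanifold of Euclidean space. Suzuki (2009) showed that the best deterministic window width gives Kullback–Leibler risk asymptotic to $R^*/n$, where $n=N^{4/(4+\ell)}$ and $R^*$ is determined by a weighted Laplacian. We study the best window width that may depend on the sample, and show that it is strictly better. It multiplies $R^*$ by a universal factor $\kappa<1$, which vanishes exactly when $d=1$, or when $d=2$ and the kernel has a jump. For $d=1$ the exponent of the rate improves. The optimal risk is $n^{-1-\vartheta+o(1)}$ for a continuous kernel, where $\vartheta$ is a Gaussian persistence exponent, and it has order $n^{-4/3}$ for the uniform kernel. A likelihood criterion attains these risks under sufficient smoothness. On curves and surfaces, a suitable non-negative kernel then gives the minimax rate at any prescribed order of smoothness.

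## 1 Introduction

Let $\Theta\subset\mathbf R^m$ be a compact smooth submanifold of dimension $\ell$, possibly with boundary. We observe independent pairs $(\theta_i,x_i)$, $i=1,\dots,N$, where
$$\theta_i\sim\pi,\qquad x_i\mid\theta_i\sim q_{\theta_i}=p_{\iota(\theta_i)}.$$
Here $\pi$ is a density with respect to the volume measure, and $\{p_\nu:\nu\in\mathcal U\subset\mathbf R^d\}$ is a known model. The density $\pi$ and the map $\iota$ are unknown, and our procedure uses only the dimension of $\Theta$.

Fix an interior point $\theta$, and put $\mu=\iota(\theta)$ and $r_i=\|\theta_i-\theta\|$. For a kernel $K\ge0$ and a window width $h$, the local estimator and its Kullback–Leibler loss are
$$\hat\mu_h\in\operatorname*{arg\,max}_{\nu\in\mathcal U}\sum_{i=1}^N K(r_i^2/h^2)\log p_\nu(x_i),\qquad D_h=D(p_\mu\|p_{\hat\mu_h}). \tag{1}$$
The main theorem of Suzuki (2009) expands $\mathrm ED_h$ for deterministic $h$. When the leading bias is non-zero, it gives an optimal width $h_N^*$ with
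$$\mathrm ED_{h_N^*}=(R^*+o(1))\,n^{-1},\qquad n:=N^{4/(4+\ell)}. \tag{2}$$
That paper leaves open the construction of a selection rule, preferably an information criterion, which reaches this optimum.

Our purpose is to show that selection rules can do better than (2), and to find how much better. Put $L=\log N$ and
$$H_N=\{h:\ Nh^\ell\ge L^{20},\ h\le L^{-20}\},\qquad \mathcal R_N=\mathrm E\inf_{h\in H_N}D_h .$$
The set $H_N$ is a quantitative form of the usual conditions $h\to0$ and $Nh^\ell\to\infty$; the power 20 is chosen for convenience. No rule with values in $H_N$ has risk below $\mathcal R_N$, even if it knows the true distribution. When the leading bias is non-zero, we prove the following.

| Case | $\mathcal R_N$ |
|---|---|
| $d\ge3$, or $d=2$ and $K$ continuous | $(\kappa+o(1))R^*n^{-1}$, with $0<\kappa<1$ |
| $d=2$ and $K$ has a jump | $o(n^{-1})$ |
| $d=1$ and $K$ continuous | $n^{-1-\vartheta+o(1)}$, with $0<\vartheta\le1/2$ |
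| $d=1$, $K$ uniform, score with a regular density | $\asymp n^{-4/3}$ |

The numbers $\kappa$ and $\vartheta$ depend only on the kernel and the dimensions, and the supremum of $\vartheta$ over continuous kernels is $1/2$. We also construct a criterion whose risk is $(1+o(1))\mathcal R_N$ whenever $\mathcal R_N$ is of larger order than $N^{-2s/(2s+\ell)}$, the minimax rate for smoothness $s$. Thus for $d=1$ the estimator (1) saturates at the exponent $6/(4+\ell)$ in $N$, instead of $4/(4+\ell)$.

The closest work concerns local bandwidths for Euclidean density estimation. Krieger and Pickands (1981) treated the estimator as a process in the bandwidth and showed that plug-in rules match the best deterministic choice. We use the same viewpoint, but need the process over an unbounded range of scales and on events of polynomially small probability. Hall (1993) found that optimally tuned plug-in bandwidths can remain random in the limit. Hazelton (1998) and Sain and Scott (2002) used bandwidths at which the bias vanishes, whereas in our setting the bias is cancelled by the noise. Devroye and Lugosi (2000) proved that the best location-dependent bandwidth cannot be matched in $L^1$ uniformly over densities. On manifolds, Bae and Polonik (2026) analyze kernel smoothers, and Lee, Ryu, Lee, and Jeon (2026) show that cross-validated global bandwidths are asymptotically deterministic and of order $N^{-1/(4+\ell)}$. To our knowledge the asymptotics of $\mathcal R_N$ have not been determined before, even for Gaussian regression on an interval.

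Several ideas are borrowed. Our criterion is a pointwise likelihood version of the double kernel method of Devroye (1989), in which a higher order kernel judges the bandwidth of a lower order one. Other estimators, with signed weights, are known to adapt to higher smoothness on manifolds (Bickel & Li, 2007; Berenfeld & Hoffmann, 2021). Our contribution is the limit of what can be done with (1) itself. The reduction of a no-zero probability to Gaussian persistence by strong approximation follows the strategy of Dembo, Poonen, Shao, and Zeitouni (2002) for random polynomials.

Section 2 gives the assumptions and the limit process. Section 3 contains the main results. They rest on two approximations that are uniform in $h$, which are proved in Section 4. The lemmas are proved in Appendix A.

## 2 Preliminaries

**Assumption 1** *The kernel $K:[0,\infty)\to[0,\infty)$ is non-increasing and $K(0)>0$. For some $u_0\in(0,\infty]$, it vanishes for $u>u_0$ and is continuously differentiable for $u\le u_0$, where $K(u)+|K'(u)|\le Ce^{-cu}$.*

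We say that $K$ *has a jump* if $u_0<\infty$ and $K(u_0)>0$. Otherwise $K$ is continuous. Let $\omega$ be the volume of the unit ball of $\mathbf R^\ell$, and put
$$C_1=\int_{\mathbf R^\ell}K(\|y\|^2)dy,\qquad C_2=\int_{\mathbf R^\ell}K(\|y\|^2)y_1^2dy,\qquad C_3=\int_{\mathbf R^\ell}K(\|y\|^2)^2dy .$$

**Assumption 2**

1. *$\mathcal U$ is compact and convex, $\mu$ is an interior point, and $p_\nu\ne p_\mu$ for $\nu\ne\mu$.*
2. *$\log p_\nu(x)$ is $C^3$ in $\nu$. Its derivatives of orders 1, 2 and 3 are bounded by a function $F(x)\ge1$ with $\sup_{\theta'}\int e^{cF}q_{\theta'}dx<\infty$ for some $c>0$.*
3. *Under $p_\mu$ the score $\xi=\nabla\log p_\mu$ has mean zero, and its covariance is non-singular and equals $-\int p_\mu\nabla^2\log p_\mu\,dx$.*
4. *For some $s\ge2$, the function $\pi$ and the map $\theta'\mapsto q_{\theta'}\in L^1(F\,dx)$ are $C^s$ near $\theta$, and $\pi(\theta)>0$. For non-integer $s$ this refers to the Hölder class.*

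These conditions make the loss bounded. After a linear change of coordinates we may assume that the Fisher information at $\mu$ is the identity. Write $\xi_i=\xi(x_i)$ and define
$$b=\int\xi\,\big\{\Delta_\Theta q_\theta+2\langle\operatorname{grad}\log\pi,\operatorname{grad}q_\theta\rangle\big\}dx,\qquad \beta=\frac{C_2}{2C_1}b,\qquad\sigma^2=\frac{C_3}{C_1^2\pi(\theta)} .$$
So $b$ is the component, tangent to the model, of the weighted Laplacian of $q_\theta$.

The criterion will use an auxiliary signed kernel $\tilde K$. It vanishes on $(1,\infty)$, and on $[0,1]$ it is the polynomial of degree at most $\lfloor s/2\rfloor$ satisfying
$$\int_{\mathbf R^\ell}\tilde K(\|y\|^2)\|y\|^{2j}dy=\mathbf 1\{j=0\},\qquad 0\le j\le\lfloor s/2\rfloor .$$
This linear system has a positive definite Gram matrix, so $\tilde K$ exists. The geometry of $\Theta$ enters only through the following lemma.

**Lemma 1** *There is $r_0>0$ such that the law of $r_1$ has a density on $[0,r_0]$. As $r\to0$,*
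$$\mathrm P(r_1\le r)=\omega\pi(\theta)r^\ell(1+O(r^2)),\qquad \mathrm E[\xi_1\mid r_1=r]=\Big(\frac b{2\ell}+o(1)\Big)r^2 .$$
*Moreover $h^{-\ell}\mathrm E[\tilde K(r_1^2/h^2)\xi_1]$ is $O(h^s)$, and is $o(h^2)$ if $s=2$.*

Let $\Gamma$ be the finite measure on $(0,\infty)$ with $K(u^2)=\Gamma([u,\infty))$. It has Gaussian tails. For a standard Brownian motion $W$ in $\mathbf R^d$, define
$$Y(t)=\sqrt{\omega/C_3}\;e^{-t/2}\int W(e^tw^\ell)\,\Gamma(dw). \tag{3}$$
Writing $dW(e^x)=e^{x/2}dB(x)$, where $dB$ is white noise on $\mathbf R$, we obtain
$$Y(t)=\int\varphi(x-t)\,dB(x),\qquad\varphi(x)=\sqrt{\omega/C_3}\;e^{x/2}K(e^{2x/\ell}),\qquad\|\varphi\|_2=1 .$$
The coordinates of $Y$ are therefore independent continuous stationary Gaussian processes. Their correlation function $\rho(t)=\int\varphi(x)\varphi(x-t)dx$ is integrable and tends to zero. Since $K$ is non-increasing, $\varphi(x-t)\ge e^{-t/2}\varphi(x)$ for $t\ge0$. Hence
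$$e^{-|t|/2}\le\rho(t)<1\qquad(t\ne0). \tag{4}$$

Throughout, $N$ is large and $c,C$ are positive constants independent of $N$. Maximizers and approximate minimizers are chosen measurably. A statement holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cL^2}$. In such statements, $o(\cdot)$ and $O(\cdot)$ terms have non-random bounds that are uniform in $h\in H_N$. The exceptional events contribute less than any power of $1/N$ to a risk.

## 3 Optimal random window width and its asymptotic risk

Define the weighted score and a logarithmic scale of widths by
$$G_h=\frac1{C_1\pi(\theta)Nh^\ell}\sum_iK(r_i^2/h^2)\xi_i,\qquad h(t)=N^{-1/(4+\ell)}e^{t/\ell}.$$
The set $H_N$ corresponds to an interval $I_N\subset[-L,L]$ of values of $t$. Its left endpoint is $-t_N$, where $t_N=\log n-20\log L$, and its right endpoint is of order $L$. In Section 4 we show that, w.o.p.,
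$$D_h=(\tfrac12+o(1))\|\hat\mu_h-\mu\|^2=(\tfrac12+o(1))\|G_h\|^2\qquad(h\in H_N), \tag{5}$$
and, for a suitable copy of $Y$,
$$\sqrt n\,G_{h(t)}=e^{2t/\ell}(\beta+o(1))+\sigma e^{-t/2}\big(Y(t)+O(L^{-3})\big)\qquad(t\in I_N). \tag{6}$$
The limit process is thus
$$X(t)=e^{2t/\ell}\beta+\sigma e^{-t/2}Y(t).$$
For $b\ne0$, taking expectations first and then minimizing over $t$ recovers (2), with
$$R^*=\frac12\min_t\mathrm E\|X(t)\|^2=\frac{4+\ell}8\,(d\sigma^2)^{\frac4{4+\ell}}\Big(\frac{4\|\beta\|^2}\ell\Big)^{\frac\ell{4+\ell}} .$$
(The optimized constant displayed in Suzuki (2009) omits a factor $1/8$ in the bias term. We compare with the corrected, smaller value.) Minimizing first leads to
$$\kappa=\frac{\mathrm E\inf_t\|X(t)\|^2}{\min_t\mathrm E\|X(t)\|^2}.$$

We need two lemmas on the limit process. The first describes how closely it approaches the origin.

**Lemma 2** *Let $b\ne0$. Then $\kappa<1$, and $\kappa$ depends only on $K$, $\ell$ and $d$. If $d=1$, or if $d=2$ and $K$ has a jump, then $\kappa=0$. In all other cases $\kappa>0$ and*
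$$\mathrm P\Big(\inf_{0\le t\le1}\|Y(t)\|\le r\Big)\le Cr^{1/2}\qquad(r>0). \tag{7}$$

The second concerns the probability that $Y$ keeps one sign. Existence of such exponents and their continuity in the level are known in greater generality (Li & Shao, 2005; Dembo & Mukherjee, 2015). We include a direct proof.

**Lemma 3** *Let $d=1$. There is $\vartheta=\vartheta(K,\ell)\in(0,1/2]$ such that, for any real levels $\eta_T\to0$,*
$$\mathrm P\Big(\inf_{0\le t\le T}Y(t)>\eta_T\Big)=e^{-\vartheta T+o(T)}\qquad(T\to\infty).$$
*For each $\ell$, the supremum of $\vartheta$ over smooth compactly supported kernels satisfying Assumption 1 is $1/2$.*

Assumptions 1 and 2 are in force in all the results below.

### 3.1 The exact constant

**Theorem 1** *If $b\ne0$, then $n\mathcal R_N\to\kappa R^*<R^*$.*

**Proof** We show that $n\inf_{H_N}\|G_h\|^2$ converges in law to $\inf_t\|X(t)\|^2$. On the event (6) this variable is at most $C(1+\|Y(0)\|^2)$, so the theorem then follows from (5) and uniform integrability.

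By (6), the infimum restricted to $|t|\le J$ converges in law to $\min_{|t|\le J}\|X(t)\|^2$. As $J\to\infty$, this decreases to $\inf_t\|X(t)\|^2$. If $\kappa=0$, the latter vanishes almost surely and we are done.

If $\kappa>0$, it remains to show that for every fixed $R$,
$$\lim_{J\to\infty}\limsup_{N\to\infty}\mathrm P\big(\sqrt n\|G_{h(t)}\|\le R\text{ for some }t\in I_N\text{ with }|t|>J\big)=0 .$$
For $t>J$, (6) gives
$$\sqrt n\|G_{h(t)}\|\ge\tfrac12e^{2J/\ell}\|\beta\|-\sigma\sup_{u\ge0}e^{-u/2}(\|Y(u)\|+1),$$
and the supremum is finite almost surely. For $t\in[-j-1,-j]$, the inequality $\sqrt n\|G_{h(t)}\|\le R$ forces $\|Y(t)\|\le C(e^{-j/2}+L^{-3})$. By (7) and stationarity, the total probability over integers $J\le j\le L$ is at most $C(e^{-J/4}+L^{-1/2})$. □

### 3.2 The rate for a one-parameter model

When $d=1$ and $K$ is continuous, a sign change of $h\mapsto G_h$ makes the loss zero. The risk is then governed by the rare samples for which there is no sign change.

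**Theorem 2** *Let $d=1$. If $K$ is continuous, then $\mathcal R_N\le n^{-1-\vartheta+o(1)}$. If $b\ne0$, then $\mathcal R_N\ge n^{-1-\vartheta-o(1)}$, whether or not $K$ is continuous.*

**Proof** The Gaussian tail bound for suprema on unit intervals gives $\sup_{|t|\le L}|Y(t)|\le L$ w.o.p. We work on this event and on (5) and (6).

For $t\in[-t_N,-2\log L]$, (6) gives
$$\sigma^{-1}e^{t/2}\sqrt n\,G_{h(t)}=Y(t)+O(1/L).$$
If $K$ is continuous, so is $h\mapsto G_h$. If $G_h$ has a zero, then $\inf_hD_h=0$ by (5). Otherwise one of $Y$ and $-Y$ exceeds $-C/L$ throughout this interval, whose length is $(1+o(1))\log n$. By Lemma 3 this has probability $n^{-\vartheta+o(1)}$. In any case $\inf_hD_h\le D_{h(0)}\le CL^2/n$. This proves the upper bound.

For the lower bound we may assume $b>0$. With probability $n^{-\vartheta+o(1)}$ we have $Y>1/L$ on $[-t_N,\ell\log L]$. On that interval (6) then gives
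$$\sqrt n\,G_{h(t)}\ge\sigma e^{-t/2}/(2L)\ge cL^{-1-\ell/2}.$$
For $t\ge\ell\log L$ it gives $\sqrt n\,G_{h(t)}\ge\beta L^2/2-CL\ge1$. Hence $\inf_hD_h\ge cL^{-2-\ell}/n$ on this event. □

With the uniform kernel the score can jump over zero, and the size of the jumps changes the exponent. Approximation (6) is too coarse to detect this, so we argue directly under one more condition.

**Assumption 3** *There is $C$ such that, for all $\theta'$ near $\theta$, the law of $\xi$ under $q_{\theta'}$ has a density $f\le C$ with $\mathrm P(\pm\xi>y)\le Cf(\pm y)$ for almost all $y>0$.*

This holds, for example, in the normal location model and the exponential scale model. It is preserved under mixing. For either sign it implies
$$\mathrm P(\pm\xi>y+u)\le e^{-cu}\,\mathrm P(\pm\xi>y),\qquad \mathrm P(y-a\le\pm\xi\le y)\ge ca\,\mathrm P(\pm\xi>y) \tag{8}$$
whenever $u\ge0$ and $0<a<y$.

**Theorem 3** *Let $d=1$ and $K=\mathbf 1_{[0,1]}$, and let Assumption 3 hold. Then $\mathcal R_N\le Cn^{-4/3}$. If $b\ne0$, then also $\mathcal R_N\ge cn^{-4/3}$.*

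The proof estimates the probability that a random walk avoids an interval. For identically distributed steps, such probabilities are studied by Vysotsky (2015). Here the interval shrinks and the steps have a varying drift.

**Proof** We round $n$ to an integer. Order the observations by increasing $r_i$, and let $S_k$ be the sum of the first $k$ scores. Let $k(h)$ be the number of $r_i\le h$. By (15) below, $k(h)=(1+o(1))\omega\pi(\theta)Nh^\ell$ on $H_N$ w.o.p. As $h$ runs through $H_N$, $k(h)$ takes all integer values between $\underline k\asymp L^{20}$ and $\bar k\asymp NL^{-20\ell}$. By (5),
$$\inf_hD_h=(\tfrac12+o(1))Z^2,\qquad Z=\min_{\underline k\le k\le\bar k}|S_k|/k .$$
Since $Z\le\max_i|\xi_i|$, exceptional events are also negligible for $\mathrm EZ^2$.

Condition on distances that satisfy (15). The first $\bar k$ steps $\xi_{(k)}$ of $S$ are then independent. They have bounded densities, satisfy (8), have a uniformly bounded exponential moment, and have variances in $[1/2,2]$. The $n$-th smallest distance has square of order $(n/N)^{2/\ell}\asymp n^{-1/2}$. So by Lemma 1 the means $m_k$ of the steps satisfy $|m_k|\le C_0n^{-1/2}$ for $k\le n$. If $b>0$, then also $m_k\ge0$ for all $k\le\bar k$, and $m_k\ge c_0n^{-1/2}$ for $n\le k\le\bar k$.

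*Upper bound.* Fix $\epsilon\in[n^{-2/3},n^{-1/2}]$ and put
$$j=\lceil\epsilon^{-2/3}\rceil,\qquad a=\epsilon j,\qquad\tau=\min\{k\ge j:|S_k|\le a\}.$$
Then $\sqrt j\asymp1/a\asymp\epsilon^{-1/3}$, and $Z>\epsilon$ implies $\tau>n$.

Let $\lambda=16C_0n^{-1/2}$ and $g(x)=1-e^{-\lambda|x|}$. For $k\le n$, Taylor's formula gives $\mathrm Ee^{\pm\lambda\xi_{(k)}}\ge1+\lambda^2/8$. For $x>a$ write
$$g(x+\xi_{(k)})=1-e^{-\lambda(x+\xi_{(k)})}+2\sinh\big(\lambda(x+\xi_{(k)})_-\big).$$
By the first inequality in (8), the last term has expectation at most $C\lambda\mathrm P(\xi_{(k)}<-x)$. By the second, this is at most $(C\lambda/a)\mathrm P(|x+\xi_{(k)}|\le a)$. The case $x<-a$ is symmetric. Let $\mathcal F_k$ be generated by the first $k$ steps. For $j\le k<n$ we obtain, on $\{\tau>k\}$,
$$\mathrm E[g(S_{k+1})\mid\mathcal F_k]\le g(S_k)-\frac{\lambda^2}8e^{-\lambda|S_k|}+\frac{C\lambda}a\mathrm P(\tau=k+1\mid\mathcal F_k).$$
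Sum these inequalities and use $\mathrm Eg(S_j)\le\lambda\mathrm E|S_j|\le C\lambda\sqrt j$. For $j\le k\le n$ this gives
$$\mathrm Eg(S_{k\wedge\tau})+\frac{\lambda^2}8\sum_{i=j}^{k-1}\mathrm E[e^{-\lambda|S_i|};\tau>i]\le\frac{C\lambda}a .$$
Because $g(x)+e^{-\lambda|x|}=1$, it follows that
$$\sum_{k=j}^{n-1}\mathrm P(\tau>k)\le\frac Ca\Big(n\lambda+\frac1\lambda\Big)\le\frac{C\sqrt n}a,\qquad\text{so}\qquad\mathrm P(Z>\epsilon)\le\mathrm P(\tau>n)\le\frac{C\epsilon^{-1/3}}{\sqrt n}. \tag{9}$$
Next put $y_k=\mathrm ES_{k\wedge\tau}^2$. Since $2|m_{k+1}S_k|\le S_k^2/n+C_0^2$, we have $y_{k+1}\le(1+1/n)y_k+C\mathrm P(\tau>k)$. Together with $y_j\le Cj$ and (9), this gives $y_n\le C\sqrt n/a$. Taking $\epsilon=n^{-1/2}$ and using $Z\le|S_n|/n$, we get
$$\mathrm E[Z^2;Z>n^{-1/2}]\le n^{-2}y_n\le Cn^{-4/3}.$$
Therefore
$$\mathrm EZ^2\le n^{-4/3}+\frac C{\sqrt n}\int_{n^{-2/3}}^{n^{-1/2}}\epsilon^{2/3}d\epsilon+Cn^{-4/3}\le Cn^{-4/3}.$$

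*Lower bound.* Assume $b>0$. Put $\epsilon=c_0/(2\sqrt n)$ and $j=\lfloor\delta n^{1/3}\rfloor$. A sum of $k$ independent variables with densities at most $C$ has density at most $C\sqrt{2/k}$ (Bobkov & Chistyakov, 2014). Hence
$$\mathrm P(|S_k|\le\epsilon k\text{ for some }1\le k\le j)\le C\epsilon j^{3/2}\le C\delta^{3/2}.$$
By the central limit theorem and $m_k\ge0$, $\liminf_N\mathrm P(S_j\ge2\sqrt j)$ has a positive lower bound independent of $\delta$. So for a small fixed $\delta$, with probability at least $c$ we have both $S_j\ge2\sqrt j$ and $|S_k|>\epsilon k$ for all $1\le k\le j$. Condition on such an initial path.

Put $S_k'=S_k-\epsilon k$, so that $S'_j\ge\sqrt j$. Continue the walk after time $\bar k$ with independent copies of its last step. Let $z=(c_0+1)\sqrt n$, and let $\zeta\ge j$ be the first time $S'$ lies outside $(0,z)$. It is finite almost surely. With $\lambda=6\epsilon$,
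$$\mathrm Ee^{\lambda(\xi_{(k)}-\epsilon)}\ge e^{-\lambda^2/6}(1+\lambda^2/5)\ge1,$$
so $e^{\lambda S'_k}$ is a submartingale. If $S'_j<z$, then (8) shows that the overshoot at $z$, given that it occurs, has a uniformly exponential tail. Since $\lambda z$ is bounded, optional stopping gives
$$\lambda\sqrt j\le\mathrm Ee^{\lambda S'_\zeta}-1\le\mathrm E[e^{\lambda S'_\zeta};S'_\zeta\ge z]\le C\,\mathrm P(S'_\zeta\ge z).$$
Thus $\mathrm P(S'_\zeta\ge z)\ge cn^{-1/3}$. This is trivially true also when $S'_j\ge z$.

Finally, $m_k-\epsilon\ge\epsilon-2\epsilon\mathbf 1\{k<n\}$. On $\{S'_\zeta\ge z\}$ we therefore have $S'_{\zeta+i}\ge\sqrt n+\epsilon i+M_i$, where $M_i$ is the sum of the next $i$ centered steps. Taylor's formula shows that $\exp\{-\epsilon(M_i+\epsilon i)/2\}$ is a supermartingale. By the maximal inequality, $S'$ stays positive forever with conditional probability at least $1-e^{-c_0/4}$.

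Combining the three stages gives $\mathrm P(Z>\epsilon)\ge cn^{-1/3}$. Hence $\mathrm EZ^2\ge cn^{-4/3}$. □

### 3.3 A criterion that attains the optimum

Fix $A>0$, put $\tilde h=AN^{-1/(2s+\ell)}$, and define
$$\mathrm{IC}(h)=-\frac1{N\tilde h^\ell}\sum_{i=1}^N\tilde K(r_i^2/\tilde h^2)\log p_{\hat\mu_h}(x_i). \tag{10}$$
Let $\hat h\in H_N$ minimize $\mathrm{IC}$ to within $N^{-2}$. The criterion uses the same sample as the estimator, and it requires no estimate of $\pi$, $b$ or the tangent space.

**Theorem 4** *For every $d$,*
$$(\mathrm ED_{\hat h})^{1/2}\le(1+o(1))\mathcal R_N^{1/2}+C(N\tilde h^\ell)^{-1/2}+O(\tilde h^s), \tag{11}$$
*where $C$ does not depend on $A$. If $s=2$, the last term is $o(\tilde h^2)$. In particular:*

1. *If $N^{-2s/(2s+\ell)}=o(\mathcal R_N)$, then $\mathrm ED_{\hat h}/\mathcal R_N\to1$.*
2. *If $b\ne0$ and $s>2$, then $n\,\mathrm ED_{\hat h}\to\kappa R^*$.*
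3. *If $b\neq0$ and $s=2$, then $\lim_{A\to\infty}\limsup_Nn\,\mathrm ED_{\hat h}=\kappa R^*$. So $\hat h$ improves on $h^*_N$ for every large fixed $A$.*

**Proof** Let $\tilde\mu$ and $\tilde G$ be the estimator and the weighted score formed with $\tilde K$ and $\tilde h$, with $C_1$ replaced by 1. By Proposition 1 below, w.o.p. $\tilde\mu$ and all $\hat\mu_h$ lie in a ball of radius $o(1)$ around $\mu$. On this ball, the normalized log-likelihood with weights $\tilde K$ has Hessian $-I+o(1)$. Expanding it at its maximizer $\tilde\mu$ gives
$$\mathrm{IC}(h)=(\text{a term independent of }h)+\big(\tfrac12\pi(\theta)+o(1)\big)\|\hat\mu_h-\tilde\mu\|^2 .$$
Hence $\|\hat\mu_{\hat h}-\tilde\mu\|\le(1+o(1))\inf_h\|\hat\mu_h-\tilde\mu\|+C/N$. The triangle inequality and (5), applied to both kernels, yield
$$D_{\hat h}^{1/2}\le(1+o(1))\inf_hD_h^{1/2}+2\|\tilde G\|+C/N .$$
The total variance of $\tilde G$ is at most $C/(N\tilde h^\ell)$, and its mean is bounded by Lemma 1. Minkowski's inequality now proves (11). The three consequences follow from $\mathrm ED_{\hat h}\ge\mathcal R_N$ and Theorem 1. □

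The gain in rate holds uniformly over smoothness classes, and both terms of the bound are needed. Put $\gamma_K=4(1+\vartheta)/(4+\ell)$ for continuous $K$, and $\gamma_K=16/(12+3\ell)$ for the uniform kernel.

**Corollary 1** *Let $p_\nu=\mathcal N(\nu,1)$ and $\mathcal U=[-2,2]$, and let $K$ be continuous or uniform. Fix $\Theta$, $\theta$ and $\pi$, and let $\iota$ range over the unit ball of $C^s(\Theta)$. Then*
$$\inf_{\check h}\sup_\iota\mathrm ED_{\check h}=N^{-\min\{2s/(2s+\ell),\,\gamma_K\}+o(1)},$$
*where the infimum is over all data-dependent $\check h\in H_N$. The rule $\hat h$ attains this rate. If $2s/(2s+\ell)<\gamma_K$, its maximal risk has the exact minimax order $N^{-2s/(2s+\ell)}$.*

**Proof** The moment, identifiability and smoothness bounds in Assumptions 2 and 3 are uniform over the ball. The upper bounds in Theorems 2 and 3 use the bias only through $|\mathrm E[\xi_1\mid r_1=r]|\le Cr^2$, and (11) uses it through the $O(h^s)$ bound of Lemma 1. These bounds are also uniform, which gives the upper bound.

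Theorem 2 or 3, applied to one $\iota$ with $b\ne0$, gives the lower bound $N^{-\gamma_K-o(1)}$. The lower bound $cN^{-2s/(2s+\ell)}$ holds for every estimator by the classical two-point argument (Stone, 1980). Indeed, let $\eta=N^{-1/(2s+\ell)}$, and let $\chi$ be smooth and compactly supported with $\chi(0)=1$. The functions $0$ and $c\eta^s\chi(\|\cdot-\theta\|^2/\eta^2)$ lie in the ball and differ by $c\eta^s$ at $\theta$. The divergence between their sample laws is $O(N\eta^{2s+\ell})=O(1)$. □

**Remark 1** By Lemma 3, $\sup_K\gamma_K=6/(4+\ell)$, and by Theorem 2 no kernel satisfying Assumption 1 gives a larger exponent. So (1), with a suitable fixed non-negative kernel, is rate minimax for any given $s\ge2$ if $\ell\le2$. If $\ell\ge3$, this is possible for $s<3\ell/(\ell-2)$ and impossible for $s>3\ell/(\ell-2)$. With a deterministic width it is impossible for every $s>2$.

**Remark 2** For $\ell=1$ the quantity $\mathcal R_N$ can be smaller than $1/N$. This is possible because its definition uses the true $\mu$. In that case the rate in Corollary 1 is $N^{-2s/(2s+1)}$ for all $s$.

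## 4 Asymptotic behavior of the estimator uniformly in the window width

We now prove (5) and (6). By the definition of $\Gamma$, any weighted sum is a mixture of sums over balls:
$$\sum_iK(r_i^2/h^2)\phi_i=\int\Big(\sum_{r_i\le hw}\phi_i\Big)\Gamma(dw). \tag{12}$$
The same holds for $\tilde K$ with a compactly supported finite signed measure. W.o.p. $\max_iF(x_i)\le L^2$. So if $|\phi_i|\le CF(x_i)$, the range $w>L$ contributes $O(e^{-cL^2})$ to (12) and to its expectation. Only radii $r=hw\le L^{-19}$ therefore matter.

**Lemma 4** *Let $(r_i,\phi_i)$ be i.i.d. with $\mathrm Ee^{c|\phi_1|}\le C$, and put $V(r)=N\mathrm E[\phi_1^2;r_1\le r]$. Then w.o.p., for all $r\le r_0$,*
$$\Big|\sum_{r_i\le r}\phi_i-N\mathrm E[\phi_1;r_1\le r]\Big|\le C\big(L\sqrt{V(r)}+L^4\big).$$

### 4.1 Reduction to the weighted score

Put $\Lambda(\nu)=-D(p_\mu\|p_\nu)$ and
$$\Lambda_h(\nu)=\frac1{C_1\pi(\theta)Nh^\ell}\sum_iK(r_i^2/h^2)\log\frac{p_\nu(x_i)}{p_\mu(x_i)} .$$

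**Proposition 1** *W.o.p., uniformly in $h\in H_N$, we have $\|\Lambda_h-\Lambda\|_{C^2(\mathcal U)}=o(1)$ and $\|\hat\mu_h-\mu\|=o(1)$, and (5) holds. The same is true with $\tilde K$ in place of $K$.*

**Proof** By Lemma 1 and the continuity of $q_{\theta'}$ in $L^1(F\,dx)$, $\mathrm E\Lambda_h\to\Lambda$ in $C^2(\mathcal U)$ as $h\to0$. Apply Lemma 4 to $\log(p_\nu/p_\mu)$ and its first and second partial derivatives, for $\nu$ in an $N^{-2}$-net of $\mathcal U$ of polynomial size. In each case $V(r)\le CNr^\ell$. By (12), the deviations from the mean are at most
$$C\{L(Nh^\ell)^{-1/2}+L^4(Nh^\ell)^{-1}\}=o(1).$$
W.o.p. the functions involved are $CNL^2$-Lipschitz in $\nu$, so the bound extends to all of $\mathcal U$.

Since $\mu$ is the unique maximizer of $\Lambda$, we get $\|\hat\mu_h-\mu\|=o(1)$. In particular $\hat\mu_h$ is an interior point. Now $\nabla\Lambda_h(\mu)=G_h$ and $\nabla^2\Lambda(\mu)=-I$, so
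$$0=\nabla\Lambda_h(\hat\mu_h)=G_h-(I+o(1))(\hat\mu_h-\mu).$$
Together with the Taylor expansion of $\Lambda$ at $\mu$, this proves (5). The sign of the kernel was not used. □

### 4.2 Gaussian approximation of the score

We use the multivariate Komlós–Major–Tusnády theorem (Zaitsev, 1998) in the following form. Let $S_k^0$ be the partial sums of i.i.d. centered vectors with identity covariance and a finite exponential moment. They can be coupled with a standard Brownian motion $W$ so that
$$\mathrm P\Big(\max_{k\le N}\|S_k^0-W(k)\|>x\Big)\le N^Ce^{-cx}\qquad(x>0). \tag{13}$$

**Proposition 2** *For each $N$ there is a copy of $Y$, on an enlarged probability space, for which (6) holds w.o.p.*

**Proof** Put $S(r)=\sum_{r_i\le r}\xi_i$, $k(r)=\#\{i:r_i\le r\}$ and $v(r)=\omega\pi(\theta)Nr^\ell$. The estimates below hold w.o.p. for all $r\le L^{-19}$.

Given $\theta_i$, couple $x_i$ maximally with a variable $x_i^0\sim q_\theta$. Then the $x_i^0$ are i.i.d. and independent of the design, and $\mathrm P(x_i\ne x_i^0\mid\theta_i)\le Cr_i$. By the Cauchy–Schwarz inequality, $\phi_i=\xi(x_i)-\xi(x_i^0)$ satisfies $\mathrm E[\|\phi_i\|^2\mid\theta_i]\le Cr_i^{1/2}$. Let $S_k^0$ be the partial sums of the $\xi(x_i^0)$ in order of increasing $r_i$. Lemma 4 gives
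$$\|S(r)-\mathrm ES(r)-S^0_{k(r)}\|\le C\big(Lr^{1/4}\sqrt{v(r)}+L^4\big). \tag{14}$$
Lemma 1 and Lemma 4 with $\phi_i=1$ give
$$|k(r)-v(r)|\le C\big(r^2v(r)+L\sqrt{v(r)}+L^4\big)\le C\big(L^{-8}v(r)+L^{10}\big). \tag{15}$$
The steps of $S^0$ are i.i.d., so (13) gives $\max_k\|S_k^0-W(k)\|\le L^2$. Gaussian tail bounds give $\|W(u)-W(u')\|\le CL(1+\sqrt{|u-u'|})$ for all $u,u'\le N$, and $\|W(u)\|\le L^2(1+u)$ for all $u\ge0$. Combining these with (14) and (15), we obtain
$$\|S(r)-\mathrm ES(r)-W(v(r))\|\le C\big(L^{-3}\sqrt{v(r)}+L^6\big).$$
Insert this in (12). The range $w>L$ is negligible for $W$ as well. Using (3) and $Nh^\ell\ge L^{20}$, we get
$$G_h=\mathrm EG_h+\sigma(Nh^\ell)^{-1/2}\big\{Y(\log v(h))+O(L^{-3})\big\}.$$
By Lemma 1, $\mathrm EG_h=h^2(\beta+o(1))$. For $h=h(t)$ we have $h^2=n^{-1/2}e^{2t/\ell}$, $Nh^\ell=ne^t$ and $\log v(h)=t+\log(\omega\pi(\theta)n)$. A time shift of the stationary process $Y$ gives (6). □

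We close the section with the two kernels used as examples by Suzuki (2009). Let $d=1$ and $b\ne0$.

**Example 1** For $K(u)=e^{-u}$, a Gaussian integral gives $\rho(t)=\operatorname{sech}(t/\ell)^{\ell/2}$. Up to a rescaling of time, this is the process of the persistence problem for the heat equation in dimension $\ell$ (Dembo & Mukherjee, 2015).

For $\ell=2$ the exponent is $\vartheta=3/16$, a value found by Poplavskyi and Schehr (2018). It also follows from FitzGerald, Tribe, and Zaboronski (2022), who prove that a power series with i.i.d. standard normal coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability of order $\epsilon^{3/8}$. Under $x=\tanh(t/2)$, the normalized series has correlation $\operatorname{sech}(t/2)$, and the interval has length $2\log(1/\epsilon)+o(1)$.

On a surface the risk $N^{-2/3}$ in (2) therefore improves to
$$\mathcal R_N=N^{-19/24+o(1)}.$$
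The criterion (10) attains it when $s\ge19/5$.

**Example 2** For $K=\mathbf 1_{[0,1]}$, the estimator is the maximum likelihood estimator based on nearest neighbors. Under Assumption 3 its optimal risk has order $N^{-16/(12+3\ell)}$. On a surface this is $N^{-8/9}$, and (10) attains it when $s\ge8$.

## 5 Conclusion and discussion

The width that balances bias and variance is not optimal once the width may depend on the data. Such a width can use the noise to cancel part of the bias. The weighted Laplacian still determines the scale $R^*$, while the amount of cancellation depends only on the kernel and the dimensions. It improves the constant for $d\ge3$ and the exponent for $d=1$. The criterion (10) realizes this gain, and so answers the selection problem of Suzuki (2009) with a risk below the proposed target.

The results have limits. The lower bounds concern widths in $H_N$, and do not cover windows with fewer than about $L^{20}$ observations or widths that do not shrink. The criterion uses a known lower bound $s$ on the smoothness. Its auxiliary estimator $\tilde\mu$ itself has risk $O(N^{-2s/(2s+\ell)})$, so we claim no advantage over estimators with signed weights. We have no closed form for $\kappa$ when it is positive, and we have not determined the exact rate for $d=2$ when the kernel has a jump.

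## A Proof of Lemmas

**Proof of Lemma 1**

Move $\theta$ to the origin and write $\Theta$ locally as a graph $z\mapsto(z,g(z))$ over its tangent space. Then $g(z)=\Phi(z)z$, where $\Phi$ is smooth and $\Phi(0)=0$. The map
$$y=(I+\Phi(z)^\top\Phi(z))^{1/2}z=z+O(\|z\|^3)$$
is a smooth local change of coordinates with $\|y\|=\|(z,g(z))\|$. Since $\Theta$ is embedded, this chart covers all points of $\Theta$ within a small distance $r_0$ of $\theta$. In it the metric is $I+O(\|y\|^2)$, so the Laplace–Beltrami operator agrees at $0$ with the Euclidean Laplacian $\Delta$.

The Lebesgue density of the design in this chart is a $C^s$ function $\varpi(y)=\pi(y)(1+O(\|y\|^2))$. Its mean over the sphere of radius $r$ is $\pi(\theta)+O(r^2)$. This gives the assertions on the law of $r_1$.

The function $f(y)=\varpi(y)\int\xi q_y\,dx$ is $C^s$, with $f(0)=0$ and $\Delta f(0)=\pi(\theta)b$. Its spherical mean is therefore $\pi(\theta)br^2/(2\ell)+o(r^2)$. The conditional expectation of $\xi_1$ is the ratio of the two spherical means.

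Finally,
$$h^{-\ell}\mathrm E[\tilde K(r_1^2/h^2)\xi_1]=\int\tilde K(\|y\|^2)f(hy)dy .$$
By symmetry and the moment conditions, $\tilde K(\|y\|^2)$ annihilates all homogeneous polynomials of degrees $1,\dots,\lfloor s\rfloor$. Taylor's theorem completes the proof. □

**Proof of Lemma 2**

A time shift by $u$ replaces $(\beta,\sigma)$ by $(e^{2u/\ell}\beta,e^{-u/2}\sigma)$. After a shift, a rescaling and a rotation, we may thus assume $\sigma=1$ and $\beta=(1,0,\dots,0)$. So $\kappa$ depends only on $K$, $\ell$ and $d$.

Let $t_*$ minimize $\mathrm E\|X(t)\|^2$. By (4), the pair $(X(t_*),X(t_*+1))$ is a non-degenerate Gaussian vector. Hence $\|X(t_*+1)\|<\|X(t_*)\|$ with positive probability, and $\kappa<1$.

Write $X(t)=e^{-t/2}(Y(t)+f(t))$, where $f(t)=e^{(1/2+2/\ell)t}\beta$.

*The case $d=1$.* Since $\rho\to0$, the process $Y$ is ergodic. It therefore takes values above $1$ and below $-1$ at arbitrarily negative times, where $f$ is small. By continuity, $X$ has a zero almost surely.

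*The case $d=2$ with a jump.* Here $\varphi$ jumps to zero at the right end of its support. Thus $1-\rho(u)=\frac12\|\varphi-\varphi(\cdot-u)\|_2^2\ge cu$ for $0\le u\le1$. Define
$$E_t=\{\|Y(-t)+f(-t)\|\le e^{-t}\},\qquad\mathcal Z=\int_J^{J^2}\frac{\mathbf 1_{E_t}}{t\,\mathrm P(E_t)}dt .$$
Then $\mathrm E\mathcal Z=\log J$ and $\mathrm P(E_t)\asymp e^{-2t}$. As $J\to\infty$, the discs in these events shrink to the origin. Bounding the joint Gaussian density by its maximum, and also using $\mathrm P(E_t\cap E_{t+u})\le\mathrm P(E_{t+u})$, we get for $t\ge J$ and $u>0$
$$\frac{\mathrm P(E_t\cap E_{t+u})}{\mathrm P(E_t)\mathrm P(E_{t+u})}\le\min\Big\{\frac{1+o(1)}{1-\rho(u)^2},\ Ce^{2t}\Big\}.$$
The integral of this bound over $u\le1$ is at most $Ct$, so such pairs contribute $O(\log J)$ to $\mathrm E\mathcal Z^2$. For $u>1$ we have $(1-\rho^2)^{-1}\le1+C\rho$. Since $\rho$ is integrable, the remaining pairs contribute at most $(1+o(1))\log^2J$. Therefore
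$$\mathrm P(\mathcal Z>0)\ge(\mathrm E\mathcal Z)^2/\mathrm E\mathcal Z^2\to1 .$$
On $\{\mathcal Z>0\}$ we have $\inf_t\|X(t)\|\le e^{-J/2}$. Hence $\kappa=0$.

*The remaining cases.* By (4), $1-\rho(u)\le|u|/2$. If $K$ is continuous, then $\varphi$ is absolutely continuous with $\varphi'\in L^2$, and $1-\rho(u)\le Cu^2$. Take $\alpha=9/20$ if $d\ge3$, and $\alpha=9/10$ if $d=2$.

Let $\psi$ be a fixed Lipschitz function on a unit interval. By Kolmogorov's theorem, the $\alpha$-Hölder seminorm $H$ of $Y+\psi$ has all moments. So $\mathrm P(H>r^{-1/8})\le Cr^{1/2}$. Let $r<1$, and suppose that $H\le r^{-1/8}$ and $\inf\|Y+\psi\|\le r$. Then $\|Y+\psi\|\le2r$ at some point of a fixed grid of mesh $r^{9/(8\alpha)}$. This has probability at most
$$Cr^{d-9/(8\alpha)}\le Cr^{1/2}.$$
Taking $\psi=0$ proves (7). Taking $\psi=f$ shows that $X$ almost surely has no zero.

By (7) and the Borel–Cantelli lemma, $\inf_{[-j-1,-j]}\|Y\|>e^{-j/4}$ for all large $j$. Hence $\|X(t)\|\to\infty$ as $t\to-\infty$. The same holds as $t\to+\infty$, because $\beta\ne0$. Thus $\inf_t\|X(t)\|>0$ almost surely. □

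**Proof of Lemma 3**

Write $P(T,\eta)=\mathrm P(\inf_{[0,T]}Y>\eta)$. Since $\rho\ge0$, Slepian's inequality gives $P(T+T',0)\ge P(T,0)P(T',0)$. So $\vartheta=-\lim_TT^{-1}\log P(T,0)$ exists.

*Bounds on $\vartheta$.* The Ornstein–Uhlenbeck process $U(t)=e^{-t/2}W(e^t)$ has correlation $e^{-|t|/2}$. By the arcsine law, it is positive on $[0,T]$ with probability of order $e^{-T/2}$. Slepian's inequality and (4) give $\vartheta\le1/2$.

The functional $\int_0^TY(t)_-\,dt$ has mean $cT$. If $g\in L^2$ is added to the white noise, Young's inequality shows that the functional changes by at most $\sqrt T\|\varphi\|_1\|g\|_2$. By Gaussian concentration, it vanishes with probability at most $\exp\{-c^2T/(2\|\varphi\|_1^2)\}$. Hence $\vartheta>0$.

*Change of level.* Choose $R$ with $c_R=\int_{-R}^R\varphi>0$. For $\eta>0$, adding $(\eta/c_R)\mathbf 1_{[-R,T+R]}$ to the white noise raises $Y$ by at least $\eta$ on $[0,T]$. The Cameron–Martin formula and Hölder's inequality give, for $p>1$ and $T\ge1$,
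$$P(T,x)\le P(T,x+\eta)^{1/p}\exp(C_p\eta^2T).$$
Apply this with $\eta=|\eta_T|$, for $x=0$ and for $x=-\eta$. Letting $T\to\infty$ and then $p\downarrow1$ proves the stated asymptotics.

*The supremum over kernels.* Let $K_\delta$ be smooth and non-increasing, equal to 1 on $[0,1]$ and to 0 on $[e^{2\delta/\ell},\infty)$. By (3), the corresponding $Y(t)$ is a mixture, with positive weights, of the values of $U$ on $[t,t+\delta]$. So if $Y>0$ on $[0,T]$, then $U$ has a non-negative maximum on every subinterval of length $\delta$.

Let $\mathcal E_\delta$ be the event that this last property holds on $[0,1]$. On $L^2(\mathcal N(0,1))$ define
$$Q_\delta f(x)=\mathrm E[f(U(1));\mathcal E_\delta\mid U(0)=x].$$
The Markov property gives $P(T,0)\le\|Q_\delta\|^T$ for integer $T$.

As $\delta\downarrow0$, $\mathcal E_\delta$ decreases to $\{U\ge0\text{ on }[0,1]\}$. The integral kernels of $Q_\delta$ thus decrease to that of $Q_0$, the transition operator of $U$ killed on leaving the positive half-line. They are dominated by the Mehler kernel, which is square integrable. So $Q_\delta\to Q_0$ in Hilbert–Schmidt norm. By reflection, $\|Q_0\|$ equals the norm of the Ornstein–Uhlenbeck transition operator on odd functions, which is $e^{-1/2}$. Therefore
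$$\vartheta(K_\delta,\ell)\ge-\log\|Q_\delta\|\to1/2 .\qquad\square$$

**Proof of Lemma 4**

By treating positive and negative parts separately, we may assume $\phi_i\ge0$. Replacing $\phi_i$ by $\min(\phi_i,L^2)$ leaves all sums unchanged w.o.p., and changes their means by $O(Ne^{-cL^2})$.

Divide $[0,r_0]$ into at most $N$ intervals, each containing $r_1$ with probability at most $1/N$. At an endpoint $r$, Bernstein's inequality bounds the probability of a deviation larger than $L\sqrt{V(r)}+L^4$ by $2e^{-cL^2}$. Within one interval the sum is monotone in $r$, its mean changes by at most $L^2$, and the truncated version of $V$ changes by at most $L^4$. A union bound over the endpoints completes the proof. □

## References

Bae, E., & Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

Berenfeld, C., & Hoffmann, M. (2021). Density estimation on an unknown submanifold. *Electronic Journal of Statistics* 15:2179–2223.

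Bickel, P. J., & Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series* 54:177–186.

Bobkov, S. G., & Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *Journal of Mathematical Sciences* 199:100–106.

Dembo, A., & Mukherjee, S. (2015). No zero-crossings for random polynomials and the heat equation. *The Annals of Probability* 43:85–118.

Dembo, A., Poonen, B., Shao, Q.-M., & Zeitouni, O. (2002). Random polynomials having few or no real zeros. *Journal of the American Mathematical Society* 15:857–892.

Devroye, L. (1989). The double kernel method in density estimation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 25:533–580.

Devroye, L., & Lugosi, G. (2000). Variable kernel estimates: On the impossibility of tuning the parameters. In *High Dimensional Probability II*, 405–424. Birkhäuser.

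FitzGerald, W., Tribe, R., & Zaboronski, O. (2022). Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *The Annals of Probability* 50:2409–2474.

Hall, P. (1993). On plug-in rules for local smoothing of density estimators. *The Annals of Statistics* 21:694–710.

Hazelton, M. L. (1998). Bias annihilating bandwidths for kernel density estimation at a point. *Statistics & Probability Letters* 38:305–309.

Krieger, A. M., & Pickands, J., III (1981). Weak convergence and efficient density estimation at a point. *The Annals of Statistics* 9:1066–1078.

Lee, J., Ryu, S., Lee, J., & Jeon, J. M. (2026). Pointwise confidence intervals and bandwidth selection for kernel density and regression estimation on Riemannian manifolds. arXiv:2612.43616.

Li, W. V., & Shao, Q.-M. (2005). Recent developments on lower tail probabilities for Gaussian processes. *Cosmos* 1:95–106.

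Poplavskyi, M., & Schehr, G. (2018). Exact persistence exponent for the 2d-diffusion equation and related Kac polynomials. *Physical Review Letters* 121:150601.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics* 8:1348–1360.

Suzuki, T. (2009). *Geometric characterization of local estimator on manifold.* Technical Report METR 2009–50, The University of Tokyo.

Vysotsky, V. (2015). Limit theorems for random walks that avoid bounded sets, with applications to the largest gap problem. *Stochastic Processes and their Applications* 125:1886–1910.

Zaitsev, A. Yu. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM: Probability and Statistics* 2:41–108.
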